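# The ADMM for Nonconvex Tensor Robust Principal Component Analysis with the Weighted ℓ_p-Norm: A Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Li, Chen and Xiao (J. Sci. Comput. 89:67, 2021) solve a nonconvex tensor robust principal component analysis model by the alternating direction method of multipliers (ADMM). They state that the iterates always converge to a KKT point. Their argument needs the penalty parameters $\beta_k$ both to grow geometrically and to stay bounded. We show by two scalar examples that the statement is false under either reading, and we give a short proof of a corrected theorem. If $\beta_k$ is nondecreasing and $\sum_k1/\beta_k<\infty$, one telescoping inequality shows that the primal iterates converge. Every accumulation point then satisfies two of the three KKT conditions. The remaining condition holds at all accumulation points exactly when an explicit scalar residual tends to zero. If instead $\beta_k$ is nondecreasing and bounded, every accumulation point is a KKT point provided that successive differences of the primal iterates vanish.

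**Keywords** Tensor robust principal component analysis · Nonconvex optimization · Alternating direction method of multipliers · Weighted ℓ_p-norm · KKT conditions

**Mathematics Subject Classification** 15A69 · 65K05 · 90C26

## 1 Introduction

Images and videos are often close to low rank tensors, apart from a few grossly corrupted entries. Tensor robust principal component analysis (TRPCA) seeks to split such data as $\mathcal X=\mathcal L+\mathcal E$, with $\mathcal L$ of low rank and $\mathcal E$ sparse. Using the tensor singular value decomposition of Kilmer and Martin [5], Lu et al. [9] gave a convex model for this task. Li et al. [6] replaced both of its terms by nonconvex surrogates and applied the ADMM. Their main result [6, Theorems 2 and 3] says that the primal iterates are Cauchy sequences and that every accumulation point is a KKT point.

The behavior of such methods depends on the penalties $\beta_k$. For convex robust PCA, Lin et al. [8] proved convergence to a solution when $\beta_k$ is nondecreasing and $\sum1/\beta_k=\infty$. They also showed that optimality can be lost when the sum is finite. For a nonconvex matrix model, Kang et al. [4] obtained stationarity by assuming, among other things, that the penalty times the successive difference of one block tends to zero. Wang et al. [12] likewise assume vanishing residuals in a tensor completion model. For a fixed penalty, examples of nonconvergence in other nonconvex models appear in [7, 13].

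The shortest earlier route to the Cauchy property that we know is the bounded denoiser argument of Chan et al. [1], completed by Gavaskar and Chaudhury [3]. Like the proof in [6], it estimates in terms of $\beta_k$ how far each step moves its input, and then sums the estimates.

However, the proof in [6] rests on incompatible assumptions. Its Lemma 5 and Theorem 3 use $\beta_k=1.1^k\beta_0$ for all $k$, while its Algorithm 2 and Theorem 2 use $\beta_k\le10^{10}$. **The unconditional statement is false with the cap and false without it, so it cannot be proved at its stated strength.** We prove what each assumption does yield. Our contributions are as follows.

(a) For nondecreasing penalties with $\sum1/\beta_k<\infty$, we prove the Cauchy property for all data and model parameters (Theorem 2). No estimate for the sparse step is needed. That step moves entries toward zero, so its displacements telescope in the $\ell_1$-norm.

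(b) For nondecreasing penalties and vanishing successive differences, we compute exactly how far an accumulation point is from satisfying the KKT conditions (Theorem 1). The defect is zero if the penalties are bounded. In the setting of (a), this gives a necessary and sufficient condition for the full conclusion of [6].

(c) We give a counterexample for each of the two penalty rules, using the initialization and a parameter setting of [6] (Propositions 1 and 2).

Section 2 fixes notation and Sect. 3 recalls the model and the algorithm. Section 4 contains the whole convergence proof. The counterexamples are in Sect. 5, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notation

Calligraphic letters denote tensors in $\mathbb R^{N_1\times N_2\times N_3}$, and $n=\min\{N_1,N_2\}$. The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_F$ and $\|\cdot\|_1$ are taken entrywise. We write $\hat{\mathbf L}_j$ for the $j$-th frontal slice of the discrete Fourier transform of $\mathcal L$ along the third mode. Parseval's identity reads $\sum_j\|\hat{\mathbf L}_j\|_F^2=N_3\|\mathcal L\|_F^2$.

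### 2.2 Singular Values and Subgradients

We use Mirsky's inequality [10]: for complex matrices of equal size, with singular values in decreasing order,
$$\sum_i\big(\sigma_i(\mathbf A)-\sigma_i(\mathbf B)\big)^2\le\|\mathbf A-\mathbf B\|_F^2. \tag{2.1}$$

**Definition 1** ([11, Definition 8.3]) Let $f$ be continuous. A tensor $\mathcal G$ is a *regular subgradient* of $f$ at $\mathcal L$ if $f(\mathcal L+\mathcal H)\ge f(\mathcal L)+\langle\mathcal G,\mathcal H\rangle+o(\|\mathcal H\|_F)$. The *subdifferential* $\partial f(\mathcal L)$ consists of all limits of regular subgradients taken at points tending to $\mathcal L$.

## 3 The TRPCA Model and Algorithm

### 3.1 The Model

Fix $\gamma,\lambda,\epsilon>0$ and $0<p<1$, and let $\phi(s)=e^\gamma s/(\gamma+s)$ for $s\ge0$. The model of [6] is
$$\min_{\mathcal L,\mathcal E}\ \Phi(\mathcal L)+\lambda\Psi_{\mathcal W}(\mathcal E)\quad\text{s.t.}\quad\mathcal X=\mathcal L+\mathcal E,$$
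where $\mathcal W$ is a tensor of positive weights and
$$\Phi(\mathcal L)=\frac1{N_3}\sum_{j=1}^{N_3}\sum_{i=1}^n\phi\big(\sigma_i(\hat{\mathbf L}_j)\big),\qquad \Psi_{\mathcal W}(\mathcal E)=\sum_{i,j,l}\big(\mathcal W_{ijl}|\mathcal E_{ijl}|\big)^p .$$
These functions are written $\|\mathcal L\|_{t-e^\gamma}$ and $\|\mathcal E\|^p_{\mathcal W,\ell_p}$ in [6].

Since $0<\phi'\le e^\gamma/\gamma$, the Cauchy–Schwarz inequality, (2.1) and Parseval's identity give
$$|\Phi(\mathcal L+\mathcal H)-\Phi(\mathcal L)|\le\frac{e^\gamma\sqrt{nN_3}}{\gamma N_3}\Big(\sum_j\|\hat{\mathbf H}_j\|_F^2\Big)^{1/2}=C\|\mathcal H\|_F,\qquad C:=\frac{\sqrt n\,e^\gamma}{\gamma}. \tag{3.1}$$

### 3.2 The Algorithm

Throughout, $0<\beta_0\le\beta_1\le\cdots$. Algorithm 2 of [6] starts from $\mathcal L_0=\mathcal E_0=\mathcal M_0=0$. With the entrywise weights $\mathcal W_k=1/(|\mathcal E_k|+\epsilon)$, it repeats
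$$\begin{aligned}
&\text{Step 1:}&&\mathcal E_{k+1}\in\arg\min_{\mathcal E}\ \lambda\Psi_{\mathcal W_k}(\mathcal E)+\tfrac{\beta_k}2\|\mathcal E-\mathcal B_k\|_F^2,&&\mathcal B_k=\mathcal X-\mathcal L_k-\mathcal M_k/\beta_k,\\
&\text{Step 2:}&&\mathcal L_{k+1}\in\arg\min_{\mathcal L}\ \Phi(\mathcal L)+\tfrac{\beta_k}2\|\mathcal L-\mathcal A_k\|_F^2,&&\mathcal A_k=\mathcal X-\mathcal E_{k+1}-\mathcal M_k/\beta_k,\\
&\text{Step 3:}&&\mathcal M_{k+1}=\mathcal M_k+\beta_k(\mathcal L_{k+1}+\mathcal E_{k+1}-\mathcal X).
\end{aligned}$$
Both objectives are continuous and coercive, so minimizers exist, and any choice is allowed. As in the analysis of [6], the subproblems are solved exactly and the iteration is not stopped.

The two penalty rules used there are
$$\beta_k=\min\{10^{-4}\cdot1.1^k,\ 10^{10}\}\qquad\text{(capped)}, \tag{3.2}$$
$$\beta_k=10^{-4}\cdot1.1^k\qquad\text{(uncapped)}. \tag{3.3}$$

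Following [6, Theorem 2], we call $(\mathcal L^*,\mathcal E^*,\mathcal M^*)$ a *KKT point* if
$$0\in\partial\Phi(\mathcal L^*)+\mathcal M^*, \tag{K1}$$
$$\lambda p\,\Psi_{\mathcal W^*}(\mathcal E^*)+\langle\mathcal E^*,\mathcal M^*\rangle=0, \tag{K2}$$
$$\mathcal L^*+\mathcal E^*=\mathcal X. \tag{K3}$$
Here $\mathcal W^*=1/(|\mathcal E^*|+\epsilon)$ is the weight that the algorithm assigns to $\mathcal E^*$.

## 4 Convergence Analysis of the Algorithm

We first prove one lemma for each subproblem.

**Lemma 1** *For every $k\ge0$, the tensor $-\mathcal M_{k+1}$ is a regular subgradient of $\Phi$ at $\mathcal L_{k+1}$, and $\|\mathcal M_{k+1}\|_F\le C$.*

*Proof* Step 3 says that $\mathcal M_{k+1}=\beta_k(\mathcal L_{k+1}-\mathcal A_k)$. Comparing $\mathcal L_{k+1}$ with $\mathcal L_{k+1}+\mathcal H$ in Step 2 therefore gives
$$\Phi(\mathcal L_{k+1}+\mathcal H)-\Phi(\mathcal L_{k+1})\ge-\langle\mathcal M_{k+1},\mathcal H\rangle-\tfrac{\beta_k}2\|\mathcal H\|_F^2 .$$
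This is the first claim. For the second, take $\mathcal H=-t\mathcal M_{k+1}$, apply (3.1), divide by $t$ and let $t\downarrow0$. □

**Lemma 2** *For every $k\ge0$:*

*(i) each entry of $\mathcal E_{k+1}$ lies between $0$ and the corresponding entry of $\mathcal B_k$;*

*(ii) with $\delta_k:=\beta_k\langle\mathcal E_{k+1},\mathcal L_{k+1}-\mathcal L_k\rangle$, we have*
$$\lambda p\,\Psi_{\mathcal W_k}(\mathcal E_{k+1})+\langle\mathcal E_{k+1},\mathcal M_{k+1}\rangle=\delta_k. \tag{4.1}$$

*Proof* (i) Suppose that an entry lay outside this interval. Moving it to the nearest endpoint would decrease both terms in Step 1.

(ii) On the ray $\{t\mathcal E_{k+1}:t>0\}$, the objective of Step 1 is smooth in $t$ and minimal at $t=1$. Hence $\lambda p\,\Psi_{\mathcal W_k}(\mathcal E_{k+1})=\beta_k\langle\mathcal E_{k+1},\mathcal B_k-\mathcal E_{k+1}\rangle$. By Step 3, $\beta_k(\mathcal B_k-\mathcal E_{k+1})=\beta_k(\mathcal L_{k+1}-\mathcal L_k)-\mathcal M_{k+1}$. □

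The next two theorems replace Theorems 2 and 3 of [6], respectively.

**Theorem 1** *Let $(\mathcal L_{k+1},\mathcal E_{k+1},\mathcal M_{k+1})\to(\mathcal L^*,\mathcal E^*,\mathcal M^*)$ as $k\to\infty$ in an infinite set $J$. Then (K1) holds. Suppose also that $\mathcal L_{k+1}-\mathcal L_k\to0$ and $\mathcal E_{k+1}-\mathcal E_k\to0$ along the whole sequence. Then (K3) holds and*
$$\lambda p\,\Psi_{\mathcal W^*}(\mathcal E^*)+\langle\mathcal E^*,\mathcal M^*\rangle=\lim_{k\in J}\delta_k. \tag{4.2}$$
*If, in addition, $\{\beta_k\}$ is bounded, then $(\mathcal L^*,\mathcal E^*,\mathcal M^*)$ is a KKT point.*

*Proof* Lemma 1 and Definition 1 give (K1). If the differences vanish, then $\mathcal W_k\to\mathcal W^*$ along $J$, so (4.2) is the limit of (4.1). Its right-hand side is zero when $\{\beta_k\}$ is bounded.

For (K3), put $\mathcal R_k=\mathcal L_k+\mathcal E_k-\mathcal X$ and $\mathcal R^*=\mathcal L^*+\mathcal E^*-\mathcal X$, and fix $m\ge1$. Since the differences vanish, $\mathcal R_{k+1},\dots,\mathcal R_{k+m}$ all tend to $\mathcal R^*$ along $J$. For large $k\in J$, Lemma 1 and Step 3 give
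$$2C\|\mathcal R^*\|_F\ge\langle\mathcal R^*,\mathcal M_{k+m}-\mathcal M_k\rangle=\sum_{i=1}^m\beta_{k+i-1}\langle\mathcal R^*,\mathcal R_{k+i}\rangle\ge\frac{m\beta_0}2\|\mathcal R^*\|_F^2 .$$
As $m$ is arbitrary, $\mathcal R^*=0$. □

**Theorem 2** *Suppose that $\sum_k1/\beta_k<\infty$, as under (3.3). Then $\{\mathcal L_k\}$ and $\{\mathcal E_k\}$ are Cauchy sequences. The sequence $\{(\mathcal L_k,\mathcal E_k,\mathcal M_k)\}$ is bounded, and its accumulation points satisfy (K1) and (K3). They are all KKT points if and only if $\delta_k\to0$. This holds in particular if $\beta_k(\mathcal L_{k+1}-\mathcal L_k)\to0$.*

*Proof* For $k\ge1$, Step 3 gives
$$\mathcal B_k-\mathcal E_k=\frac{\mathcal M_{k-1}-\mathcal M_k}{\beta_{k-1}}-\frac{\mathcal M_k}{\beta_k}.$$
By Lemma 1, the numbers $r_k=\|\mathcal B_k-\mathcal E_k\|_1$ are summable. By Lemma 2(i), $\|\mathcal B_k-\mathcal E_{k+1}\|_1=\|\mathcal B_k\|_1-\|\mathcal E_{k+1}\|_1$. Using the triangle inequality twice,
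$$\|\mathcal E_{k+1}-\mathcal E_k\|_1\le\|\mathcal B_k\|_1-\|\mathcal E_{k+1}\|_1+r_k\le\|\mathcal E_k\|_1-\|\mathcal E_{k+1}\|_1+2r_k. \tag{4.3}$$
The right-hand side telescopes, so $\sum_k\|\mathcal E_{k+1}-\mathcal E_k\|_1<\infty$. Thus $\mathcal E_k$ converges, and so does $\mathcal L_k=\mathcal X-\mathcal E_k+(\mathcal M_k-\mathcal M_{k-1})/\beta_{k-1}$.

Theorem 1 now gives (K1), (K3) and (4.2) at every accumulation point. The triples are bounded, so each subsequence has a convergent subsequence. By (4.2), condition (K2) therefore holds at all accumulation points exactly when $\delta_k\to0$. The last claim follows because $\{\mathcal E_k\}$ is bounded. □

**Remark 1** Bounding the multiplier by viewing it as a subgradient is an idea from [8], also used in [4]. Identity (4.1) is equation (4.13) of [6]. The condition $\beta_k(\mathcal L_{k+1}-\mathcal L_k)\to0$ is the analogue of the assumption in [4, Theorem 2]. Telescoping up to summable errors is familiar from quasi-Fejér sequences [2].

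The main simplification is (4.3), which uses neither the exponent $p$ nor the values of the weights. It replaces the displacement estimates required in [1, 6]. The proof also avoids four ingredients of [6]: the explicit singular value update, the augmented Lagrangian estimate, the derivative formula for spectral functions, and the lower bound on nonzero entries of $\ell_p$ minimizers.

## 5 Counterexamples

We now show that neither penalty rule gives the full conclusion of [6] without a further hypothesis.

### 5.1 Parameter Setting

Let $N_1=N_2=N_3=1$. Tensors are then real numbers, written in italics, and $\Phi(L)=\phi(|L|)$. We take the values used for color images with 10% noise in [6, Sect. 5.1 and Table 1]:
$$p=0.9,\qquad\gamma=2.4,\qquad\lambda=0.024,\qquad\epsilon=0.1 .$$
Then $\lambda p=0.0216$ and $11<e^\gamma<12$. Also $\phi'(s)=\gamma e^\gamma/(\gamma+s)^2$, with $26<\gamma e^\gamma<27$.

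Put $D_k=B_k-E_{k+1}$. The definitions give
$$A_k=L_k+D_k,\qquad L_{k+1}=A_k+M_{k+1}/\beta_k. \tag{5.1}$$
Compare $E_{k+1}$ with $B_k$ in Step 1. Since $W_k^p\le10^{0.9}<8$ and $|B_k|^p-|E_{k+1}|^p\le|D_k|^p$, we get $\frac{\beta_k}2D_k^2\le8\lambda|D_k|^{0.9}$. Hence
$$\beta_k|D_k|^{1.1}\le0.4. \tag{5.2}$$

### 5.2 The Capped Penalty

**Proposition 1** *Take the parameters above, $X=10^{-20}$ and the rule (3.2). Then the iterates are bounded, no accumulation point is a KKT point, and $\{E_k\}$ is not a Cauchy sequence.*

*Proof* By (5.2), $(\beta_k|D_k|)^{11}\le0.4^{10}\beta_k\le4^{10}$, so $\beta_k|D_k|\le4$.

We show by induction that, for all $k\ge0$,
$$|D_k|\le0.1,\qquad L_{k+1}=0,\qquad M_{k+1}=-\beta_kD_k .$$
Assume this for all smaller indices, so that $L_k=0$. Lemma 2(i) gives $|D_k|\le|B_k|$, and in particular $|D_0|\le X$. If $k\ge1$ and $\beta_k<10^{10}$, then $\beta_k=1.1\beta_{k-1}$, and so $|D_k|\le|X+D_{k-1}/1.1|\le0.1$. If $\beta_k=10^{10}$, then $|D_k|\le4/\beta_k\le0.1$.

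By (5.1), $A_k=D_k$. As in Lemma 2(i), every minimizer in Step 2 lies between $0$ and $A_k$. At any $L\ne0$ in that interval, the objective exceeds its value at $0$ by at least
$$|L|\Big(\frac{e^\gamma}{\gamma+0.1}-\beta_k|D_k|\Big)\ge|L|\,(4.4-4)>0 .$$
Thus $L_{k+1}=0$, and (5.1) gives $M_{k+1}=-\beta_kD_k$. This completes the induction.

It follows that $|M_k|\le4$, and $\{E_k\}$ is bounded by Step 3. Every accumulation point has $L^*=0$ and $|M^*|\le4$. At a KKT point with $L^*=0$, however, (K3) gives $E^*=X$, and (K2) then gives
$$|M^*|=\lambda p\,(X+0.1)^{-0.9}X^{-0.1}>0.0216\cdot7\cdot100>4 .$$
So no accumulation point is a KKT point. By Theorem 1, $E_{k+1}-E_k$ cannot tend to zero. □

### 5.3 The Uncapped Penalty

In the next example the steps shrink so quickly that the iterates stall before reaching a stationary point. This is the phenomenon identified for the convex problem in [8, Theorem 3].

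**Proposition 2** *Take the parameters above, $X=10^4$ and the rule (3.3). Then $(L_k,E_k)$ converges to a pair $(L^*,E^*)$ that does not form a KKT point with any multiplier.*

*Proof* Here $\sum_{i\ge0}1/\beta_i=1.1\cdot10^5$, so convergence follows from Theorem 2. We claim that, for all $i\ge1$,
$$650\le L_i\le900,\qquad E_i\ge5000,\qquad0<-M_i=\phi'(L_i)\le10^{-4}. \tag{5.3}$$
Let $k\ge0$ and assume (5.3) for $1\le i\le k$.

*Step 1 of the algorithm.* We have $B_k\ge9100$, and (5.2) gives $|D_k|\le4000$. Hence $E_{k+1}\ge5000$. Differentiating the objective of Step 1 gives
$$\beta_iD_i=0.0216\,W_i^{0.9}E_{i+1}^{-0.1},\qquad0\le i\le k .$$
For $i=0$ we have $W_0=10$ and $10^3\le E_1\le10^4$. Thus $D_0=216\,(10^9/E_1)^{0.1}\in[680,870]$. For $1\le i\le k$ we get $0<\beta_iD_i\le0.0216/5000<10^{-4}$.

*Step 2 of the algorithm.* By (5.1),
$$A_k=D_0+\sum_{i=1}^kD_i+\sum_{i=1}^k\frac{M_i}{\beta_{i-1}} .$$
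Since $\sum_{i\le k}1/\beta_i\le1.2\cdot10^5$, the first sum lies in $[0,12]$ and the second in $[-12,0]$. Hence $668\le A_k\le882$.

Comparing $L_{k+1}$ with $A_k$ in Step 2 gives $(L_{k+1}-A_k)^2\le2e^\gamma/\beta_0<500^2$. So $L_{k+1}>168$, and Lemma 1 gives
$$0<-M_{k+1}=\phi'(L_{k+1})<27/168^2<10^{-3}.$$
Now (5.1) shows that $A_k-10\le L_{k+1}\le A_k$. Therefore $650\le L_{k+1}\le900$ and $\phi'(L_{k+1})<27/650^2<10^{-4}$. This proves (5.3).

In the limit, $650\le L^*\le900$ and $E^*\ge5000$. The only multiplier satisfying (K1) is $M^*=-\phi'(L^*)$. Since $W^*E^*<1$,
$$\lambda p\,(W^*E^*)^p+E^*M^*\le0.0216-\frac{5000\cdot26}{903^2}<-0.1, \tag{5.4}$$
so (K2) fails. □

**Remark 2** The datum in Proposition 1 is far below the stopping tolerance used in [6], so that example concerns only the asymptotic claim. The second example also affects finite runs. Its induction uses only $\beta_i\ge\beta_0=10^{-4}$ and $\sum_{i\le k}1/\beta_i\le1.2\cdot10^5$. The capped rule satisfies these throughout the 500 iterations allowed in [6]. Hence (5.4) holds with $(W_k,E_k,M_k)$ in place of $(W^*,E^*,M^*)$ for $1\le k\le500$ under either rule.

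## 6 Concluding Remarks

The convergence claim of [6] combines two results that need different penalties. With the uncapped rule, the primal iterates always converge, and all accumulation points are KKT points exactly when $\delta_k\to0$. With the capped rule, convergence of the primal iterates implies that all accumulation points are KKT points, but convergence can fail. The positive results need only the Lipschitz continuity of the rank surrogate, two elementary properties of the sparse step, and the telescoping inequality (4.3). The counterexamples do not bear on the recovery quality reported in [6]. We have not determined whether some other penalty rule gives both convergence and stationarity for all data.
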